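# Optimal Steady-State Regulation of Nonlinear Systems: A Short Proof under a Local Gain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wang, Fang, Wu and Su recently proposed a two-layer controller that steers the output of a lower-triangular nonlinear plant to the minimizer of a time-varying, strongly convex cost. We give a short, self-contained proof of their global convergence theorem, under their assumptions and one local condition on the gain of the internal dynamics. The proof builds a single family of nested invariant sets and uses no small-gain theorem. The original argument uses a local condition tacitly, and an example shows that the theorem is false if none is imposed. Under the original assumptions alone, our proof gives global boundedness and regulation to any prescribed accuracy.

## I. Introduction

Output regulation rests on the internal model principle, established for linear systems in [2] and carried over to nonlinear ones in [3]. High-gain nonlinear internal models were introduced in [4]. Global designs usually proceed recursively, using the small-gain theorem for input-to-state stable (ISS) systems [5] or changes of supply rates [6], [7].

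In optimal steady-state regulation (OSSR), the reference is specified only as the solution of an optimization problem [8], [9]. For a cost that depends on the state of an exo-system, He et al. [1] combine a gradient-driven reference generator with two internal models of the type in [4]. Their Theorem 1 asserts global convergence to the optimal trajectory. Its proof, the only one we know, quotes a lemma from observer theory and applies the small-gain theorem twice, with five composite gains and an intermediate ISS Lyapunov function.

In this paper we analyze the same controller directly. One linear estimate serves all three generators. We then bound both backstepping errors by the same number $r$, and choose bounds on the other states one after another so that none can be crossed. The stabilizers are obtained along the way, and the only stability fact needed is the invariance of limit sets.

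The statement of [1, Theorem 1] needs a correction: it is false as printed (Section IV). We prove its full conclusion under an additional local condition, Assumption 5, choosing the stabilizers after the gains as the proof in [1] does. Remarks 3 and 4 compare these two points with [1]. Without Assumption 5 we obtain practical regulation.

Several ingredients are known. The high-gain scaling and the change of internal-model coordinates come from [4], and the Gramian in Lemma 1 comes from [10]. Dominating a scalar equation by feedback is the gain assignment idea of [5]. Lyapunov functions formed as maxima of rescaled components appear in [11], [12]; see also the survey [13]. Local gain conditions are customary in this area [5], [7], [14]. Our contribution is the direct argument assembled from these ideas, together with the counterexample.

Section II states the problem and the assumptions. Section III treats the two layers and proves the theorem. Section IV gives the counterexample and Section V concludes. Three elementary lemmas are proved in the Appendix.

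## II. Problem Formulation

The plant of [1] is

$$
\begin{aligned}
\dot w&=s(w),\\
\dot x_0&=f_0(x_0,x_1,w),\\
\dot x_1&=f_1(x_0,x_1,w)+b_1(w)x_2,\\
\dot x_2&=f_2(x_0,x_1,x_2,w)+b_2(w)u,
\end{aligned}\tag{1}
$$

with $x_0\in\mathbb R^{n_0}$, scalar $x_1,x_2,u$, and output $y=x_1$. The exogenous state $w$ evolves in a compact invariant set $\mathcal W$, on which $b_1,b_2\ge b_{\min}>0$. The functions in (1) and the cost $F_c(y,w)$ are smooth. We write $\nabla F_c=\partial F_c/\partial y$.

**Problem 1.** Using measurements of $x_1$, $x_2$ and $\nabla F_c(y,w)$, keep all closed-loop trajectories bounded and make $y$ asymptotically track the minimizer of $F_c(\cdot,w)$.

The first four assumptions are those of [1]. Each is required for all $w\in\mathcal W$.

**Assumption 1.** There is $\omega_{\min}>0$ such that, for $y\ne y'$,

$$
\frac{\nabla F_c(y,w)-\nabla F_c(y',w)}{y-y'}\ge\omega_{\min}.
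$$

**Assumption 2.** There are smooth maps $\pi_0,\pi_1$ with

$$
\nabla F_c(\pi_1(w),w)=0,\qquad \mathcal L_s\pi_0=f_0(\pi_0,\pi_1,w).
$$

The steady-state values of $x_2$ and $u$ are then

$$
\pi_2=\frac{\mathcal L_s\pi_1-f_1(\pi_0,\pi_1,w)}{b_1},\qquad
\pi_3=\frac{\mathcal L_s\pi_2-f_2(\pi_0,\pi_1,\pi_2,w)}{b_2}.
$$

Put $\tilde x_i=x_i-\pi_i(w)$. Let $\tilde f_i$ be $f_i$ minus its steady-state value, regarded as a function of the errors and of $w$.

**Assumption 3.** There are a $C^1$ function $V_0$ and $\underline\alpha_0,\bar\alpha_0,\alpha_0,\alpha_1\in\mathcal K_\infty$ such that, along $\dot{\tilde x}_0=\tilde f_0(\tilde x_0,\tilde x_1,w)$,

$$
\underline\alpha_0(|\tilde x_0|)\le V_0(\tilde x_0)\le\bar\alpha_0(|\tilde x_0|),\qquad
\dot V_0\le-\alpha_0(|\tilde x_0|)+\alpha_1(|\tilde x_1|).
$$

**Assumption 4.** For $i=1,2,3$ there are an integer $d_i\ge1$ and a bounded smooth function $\phi_i:\mathbb R^{d_i}\to\mathbb R$ such that

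$$
\mathcal L_s^{d_i}\pi_i=\phi_i(\tau_i),\qquad
\tau_i:=\operatorname{col}(\pi_i,\mathcal L_s\pi_i,\dots,\mathcal L_s^{d_i-1}\pi_i).
$$

By Assumption 3, the function $\chi=\bar\alpha_0\circ\alpha_0^{-1}\circ\alpha_1$ satisfies

$$
V_0(\tilde x_0)>\chi(|\tilde x_1|)\ \Longrightarrow\ \dot V_0<0. \tag{2}
$$

The additional assumption restricts such a gain only near zero.

**Assumption 5.** For some $\chi\in\mathcal K_\infty$ satisfying (2) and some $c>0$,

$$
|\tilde f_1(\tilde x_0,0,w)|+|\tilde f_2(\tilde x_0,0,0,w)|\le cr
$$

whenever $0<r\le1$, $V_0(\tilde x_0)\le\chi(r)$ and $w\in\mathcal W$.

**Remark 1.** Assumption 5 holds if the ISS gain $\underline\alpha_0^{-1}\circ\chi$ is linearly bounded near zero. This is the case, for example, when the four comparison functions in Assumption 3 are quadratic near zero. It also holds, for any gain, if $f_1$ and $f_2$ do not depend on $x_0$.

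## III. Main Results

Throughout, $A$ is the upper shift matrix, $B=\operatorname{col}(0,\dots,0,1)$ and $C=(1,0,\dots,0)$, with dimensions determined by the context. The three gain vectors are

$$
G_i=\operatorname{diag}(g_i,g_i^2,\dots,g_i^{d_{i+1}})H_i,\qquad i=0,1,2.
$$

Our $g_0,G_0$ are the $g_r,G_r$ of [1]. Assumption 4 gives

$$
\dot\tau_i=A\tau_i+B\phi_i(\tau_i). \tag{3}
$$

There is a constant $L$ with $|\phi_i(\tau_i(w)+\zeta)-\phi_i(\tau_i(w))|\le L|\zeta|$ for all $\zeta$ and all $w\in\mathcal W$. This follows from smoothness and compactness for $|\zeta|\le1$, and from boundedness of $\phi_i$ otherwise. Hence

$$
\phi_i(\tau_i(w)+\zeta)-\phi_i(\tau_i(w))=\ell\zeta,\qquad |\ell|\le L, \tag{4}
$$

where the row vector $\ell$ depends on $i$, $\zeta$ and $w$.

### A. Design of optimization layer

The reference $C\xi$ is generated, as in [1], by

$$
\dot\xi=A\xi+B\phi_1(\xi)-G_0\nabla F_c(y,w)+\kappa(\vartheta_1),\qquad \vartheta_1=y-C\xi, \tag{5}
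$$

where $\kappa$ is any smooth map with $\kappa(0)=0$.

Let $\tilde\xi=\xi-\tau_1(w)$, so that $y=\pi_1+\vartheta_1+C\tilde\xi$. By Assumption 1,

$$
\nabla F_c(y,w)=\omega C\tilde\xi+\nabla F_c(\pi_1+\vartheta_1,w)
$$

for some state-dependent $\omega\ge\omega_{\min}$. Subtracting (3) from (5) therefore gives

$$
\begin{aligned}
\dot{\tilde\xi}&=(A+B\ell-\omega G_0C)\tilde\xi+\delta_0,\\
\delta_0&=\kappa(\vartheta_1)-G_0\nabla F_c(\pi_1(w)+\vartheta_1,w).
\end{aligned}\tag{6}
$$

**Remark 2.** The input $\delta_0$ depends only on $(\vartheta_1,w)$ and vanishes with $\vartheta_1$. This is why we split the gradient at $\pi_1+\vartheta_1$ rather than at $C\xi$, as is done in [1]. No upper bound on the curvature of $F_c$ is needed.

The next two lemmas are proved in Appendices A and B. The first supplies $H_0$, and the second will serve both layers.

**Lemma 1.** In every dimension there are a vector $H$ and a matrix $P=P^\top>0$ such that

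$$
P(A-\omega HC)+(A-\omega HC)^\top P\le-I \tag{7}
$$

for all $\omega\ge\omega_{\min}$.

**Lemma 2.** Let $H\in\mathbb R^d$ and $P=P^\top>0$ satisfy (7) for all $\omega$ in a set $J$. Let $g>g^*:=\max\{1,2L|P|\}$ and $G=\operatorname{diag}(g,\dots,g^d)H$. Then there is an inner-product norm $\|\cdot\|$ with the following property. At any instant at which

$$
\dot\zeta=(A+B\ell-\omega GC)\zeta+\delta,\qquad |\ell|\le L,\quad\omega\in J,
$$

and $\|\zeta\|>|\delta|$, one has $\frac{d}{dt}\|\zeta\|<0$.

### B. Design of control layer

The control layer of [1] is

$$
\begin{aligned}
\dot\eta_i&=A\eta_i+B\phi_{i+1}(\eta_i)+G_iv_i,\qquad v_i=-\rho_i(\vartheta_i),\qquad i=1,2,\\
\vartheta_2&=x_2-C\eta_1-v_1,\qquad u=C\eta_2+v_2,
\end{aligned}\tag{8}
$$

where $\rho_i(0)=0$ and $A-H_iC$ is Hurwitz. Thus $H_1$ and $H_2$ satisfy the hypothesis of Lemma 2 with $J=\{1\}$. The nonzero feedthrough constants $D_i$ of [1] have been absorbed by renaming $D_iv_i$ as $v_i$ and $H_i/D_i$ as $H_i$.

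Let $\tilde\eta_i=\eta_i-\tau_{i+1}(w)$. Then

$$
\dot{\tilde\eta}_i=(A+B\ell)\tilde\eta_i+G_iv_i,\qquad
\tilde x_1=\vartheta_1+C\tilde\xi,\qquad
\tilde x_2=\vartheta_2+C\tilde\eta_1+v_1.
$$

Differentiating the last two identities and using (1), we obtain

$$
\dot\vartheta_i=b_i\,(v_i+C\tilde\eta_i+q_i),\qquad i=1,2, \tag{9}
$$

where

$$
q_1=\vartheta_2+\frac{\tilde f_1-C\dot{\tilde\xi}}{b_1},\qquad
q_2=\frac{\tilde f_2-C\dot{\tilde\eta}_1-\dot v_1}{b_2}.
$$

The substitution $\bar\eta_i=\tilde\eta_i-G_i\vartheta_i/b_i$ cancels $v_i$:

$$
\dot{\bar\eta}_i=(A+B\ell-G_iC)\tilde\eta_i-G_iq_i+G_i\vartheta_i\dot b_i/b_i^2.
$$

Since $\ell$, $1/b_i$ and $\dot b_i$ are bounded, there are constants $c_i$ such that

$$
\dot{\bar\eta}_i=(A+B\ell-G_iC)\bar\eta_i+\delta_i,\qquad |\delta_i|\le c_i(|\vartheta_i|+|q_i|). \tag{10}
$$

Put $z=(\tilde\xi,\tilde x_0,\bar\eta_1,\bar\eta_2,\vartheta_1,\vartheta_2)$. The formulas above recover the original states from $(w,z)$, so these are global smooth coordinates for the closed loop. As functions of $(w,z)$, the terms $q_1,\delta_1$ involve neither stabilizer, and $q_2,\delta_2$ involve only $\rho_1$.

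We need one piece of notation. Given sets of states $\Omega_r$, $r>0$, write $h=O(r)$ if, for every $R>0$, the ratio $|h|/r$ is bounded over all $0<r\le R$ and $(w,z)\in\Omega_r$. By the mean value theorem, a smooth function of $O(r)$ quantities that vanishes when they all vanish is again $O(r)$. The function may also depend on further arguments, such as $w$, that stay in a compact set for $r\le R$.

**Lemma 3.** If $h=O(r)$, there is a smooth, odd, increasing bijection $a:\mathbb R\to\mathbb R$ such that $|h|<a(r)$ on $\Omega_r$ for every $r>0$.

The proof is in Appendix C. We call $a$ a *majorant* of $h$. Since $a$ is smooth and $a(0)=0$, any quantity bounded by $a(r)$ is itself $O(r)$.

**Theorem 1.** Let Assumptions 1–5 hold. Let $H_0$ be any vector with the property in Lemma 1, let $A-H_1C$ and $A-H_2C$ be Hurwitz, and let $\kappa$ be smooth with $\kappa(0)=0$. Choose any $g_i>g_i^*$, $i=0,1,2$, with the thresholds of Lemma 2. Then there are smooth functions $\rho_1,\rho_2$, with $\rho_1$ independent of $g_2$, such that the set $\{w\in\mathcal W,\ z=0\}$ is globally asymptotically stable for (1), (5), (8). In particular, all trajectories are bounded and $y-\pi_1(w)\to0$, so Problem 1 is solved.

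*Proof.* Let $\|\cdot\|_i$, $i=0,1,2$, be the norms that Lemma 2 provides for (6) and (10). For each $r>0$ we impose six constraints in turn. The symbol $O(r)$ and the word majorant refer to the set defined by the constraints imposed so far. The first two are

$$
|\vartheta_1|\le r,\qquad|\vartheta_2|\le r. \tag{11}
$$

*Step 1: optimization layer and internal dynamics.* By (6), $\delta_0=O(r)$. Take a majorant $a_0$ of $\delta_0$ and impose

$$
\|\tilde\xi\|_0\le a_0(r). \tag{12}
$$

Now $\dot{\tilde\xi}$ and $\tilde x_1$ are $O(r)$, being smooth functions of $(\tilde\xi,\vartheta_1,w)$ that vanish with $(\tilde\xi,\vartheta_1)$. Take a majorant $a$ of $\tilde x_1$ and impose

$$
V_0(\tilde x_0)\le\chi(a(r)). \tag{13}
$$

This keeps $\tilde x_0$ bounded for bounded $r$. Assumption 5 for $a(r)\le1$, and compactness for larger $r$, give

$$
\tilde f_1(\tilde x_0,0,w)=O(r),\qquad\tilde f_2(\tilde x_0,0,0,w)=O(r). \tag{14}
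$$

The difference $\tilde f_1(\tilde x_0,\tilde x_1,w)-\tilde f_1(\tilde x_0,0,w)$ vanishes with $\tilde x_1$. Hence $\tilde f_1=O(r)$, and so $q_1=O(r)$.

*Step 2: control layer.* Start with $i=1$. Since $q_i=O(r)$, (10) gives $\delta_i=O(r)$. Take a majorant $a_i$ of $\delta_i$ and impose

$$
\|\bar\eta_i\|_i\le a_i(r). \tag{15}
$$

Then $\tilde\eta_i=O(r)$. *Define $\rho_i$ to be a majorant of $C\tilde\eta_i+q_i$.*

With $\rho_1$ fixed, the quantities $v_1$, $\dot\vartheta_1$, $\dot v_1=-\rho_1'(\vartheta_1)\dot\vartheta_1$, $\dot{\tilde\eta}_1$ and $\tilde x_2$ are $O(r)$. By (14), so is $\tilde f_2$, and hence so is $q_2$. We can therefore repeat the preceding paragraph with $i=2$.

*Step 3: convergence.* Suppose that all six constraints (11), (12), (13), (15) hold for some $r>0$. If one of them holds with equality, its left side has a negative time derivative:

- For (11), equation (9) gives $\frac d{dt}|\vartheta_i|\le b_i\big(|C\tilde\eta_i+q_i|-\rho_i(r)\big)<0$.
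- For (12) and (15), Lemma 2 applies because $|\delta_i|<a_i(r)$.
- For (13), implication (2) applies because $|\tilde x_1|<a(r)$.

The six constraints together say that $U(z)\le r$, where

$$
U=\max\Big\{|\vartheta_1|,\ |\vartheta_2|,\ a_0^{-1}(\|\tilde\xi\|_0),\ (\chi\circ a)^{-1}(V_0),\ a_1^{-1}(\|\bar\eta_1\|_1),\ a_2^{-1}(\|\bar\eta_2\|_2)\Big\}.
$$

This function of $z$ is continuous, positive definite and radially unbounded. If $U=r>0$ at some instant, all six constraints are strict immediately afterwards, so $U$ drops below $r$. Thus $U$ cannot cross a positive level upwards, and it is nonincreasing along solutions. This proves stability and shows that every solution is bounded, hence defined for all $t\ge0$.

The limit set of a solution $(w(t),z(t))$ is nonempty and invariant, and $U$ is constant on it, with value $\lim_{t\to\infty}U(z(t))$. Since $U$ cannot remain at a positive value along a solution, this limit is zero. Therefore $z(t)\to0$. ∎

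**Corollary 1.** Assume only Assumptions 1–4, and choose $H_i$, $g_i$ and $\kappa$ as in Theorem 1. For every $\varepsilon>0$ there are smooth $\rho_1,\rho_2$ such that all closed-loop trajectories are bounded and $\limsup_{t\to\infty}|y-\pi_1(w)|\le\varepsilon$.

*Proof.* Take any $\chi$ satisfying (2). The majorants $a_0$ and $a$ were found without Assumption 5. Put $r_0=a^{-1}(\varepsilon)$ and carry out the rest of the construction for $r\ge r_0$ only. In this range (14) follows from compactness alone. Step 3 shows that $\max\{U,r_0\}$ is nonincreasing and tends to $r_0$. Finally, $|\tilde x_1|\le a(\max\{U,r_0\})$. ∎

**Remark 3.** The proof in [1] needs a local condition at the two places where a smooth $\rho_i$ must dominate a loop gain. Up to a constant factor, the small-gain condition makes $r\rho_i(r)$ dominate $\vartheta_i(C\tilde\eta_i+q_i)$ at $\vartheta_i=\pm r$, whenever the preceding states lie within their ISS gain bounds for inputs of size $r$. Smoothness makes $r\rho_i(r)$ at most quadratic near zero. Using both signs of $\vartheta_i$ then forces $q_i=O(r)$ on those sets.

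For $i=1$ this yields the $f_1$ part of Assumption 5. For $i=2$ it says that $q_2=O(r)$ on $\{V_{c_1}\le\chi_1(r),\ |\vartheta_2|\le r\}$. Here $V_{c_1}$ is the first-stage ISS Lyapunov function of [1, Lemma 3], and $\chi_1$ is its gain in the sense of (2). Our proof also covers any prescribed first stage with this property, without Assumption 5. One imposes $V_{c_1}\le\chi_1(2r)$ and $|\vartheta_2|\le r$, performs Step 2 for $i=2$, and applies Step 3 to the resulting three constraints.

**Remark 4.** The wording of [1, Theorem 1] introduces $\rho_2$ before $g_2$, whereas its proof selects $\rho_2$ after $g_2$, as we do. The order matters already for a single stage $\dot\vartheta=C\eta+v$ with $d=2$, $\phi=0$ and $H=\operatorname{col}(h_1,h_2)$. If $\rho'(0)=k$, the linearization has characteristic polynomial $\lambda^3+k(\lambda^2+gh_1\lambda+g^2h_2)$. This is not Hurwitz once $gh_2\ge kh_1$.

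## IV. Counterexample

We now show that Assumption 5 cannot be deleted from Theorem 1. Let $\mathcal W=[0,\pi]\times[-1,1]$ and $F_c=\frac12(y-w_1)^2$, and consider

$$
\begin{aligned}
\dot w_1&=\sin w_1,\qquad\dot w_2=0,\\
\dot x_0&=-x_0^3+x_1-w_1,\\
\dot x_1&=\sin w_1-w_1+x_2,\\
\dot x_2&=\sin w_1-w_1+w_2x_0+u.
\end{aligned}\tag{16}
$$

Assumptions 1, 2 and 4 hold with $\pi_0=0$, $\pi_1=\pi_2=\pi_3=w_1$, $d_i=1$ and $\phi_i=\sin$. Assumption 3 holds with $V_0=x_0^2/2$, since Young's inequality gives

$$
\dot V_0\le-\tfrac34x_0^4+\tfrac34|\tilde x_1|^{4/3}.
$$

**Proposition 1.** With these data, take any gains $G_0,G_1,G_2$ and any smooth $\kappa,\rho_1,\rho_2$ vanishing at zero. Then the closed loop (16), (5), (8) has an equilibrium with $w\in\mathcal W$ and $y\ne\pi_1(w)$.

*Proof.* Choose $p\in\{0,\pi\}$ with $\cos p\ne\kappa'(0)$. For small $\epsilon>0$ set

$$
w_1=x_2=p,\qquad x_0=\epsilon,\qquad x_1=p+\epsilon^3.
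$$

Then $\dot w$, $\dot x_0$ and $\dot x_1$ vanish. Below, $O(\cdot)$ has its usual meaning as $\epsilon\to0$.

Since $\xi=x_1-\vartheta_1$, the equation $\dot\xi=0$ reads

$$
\sin(p+\epsilon^3-\vartheta_1)-G_0\epsilon^3+\kappa(\vartheta_1)=0.
$$

At $\epsilon^3=\vartheta_1=0$ the left side vanishes, and its derivative in $\vartheta_1$ is $\kappa'(0)-\cos p\ne0$. The implicit function theorem gives a solution $\vartheta_1=O(\epsilon^3)$, so $v_1=O(\epsilon^3)$.

The equation $\dot\eta_1=\sin\eta_1+G_1v_1=0$ then has a solution $\eta_1=p+O(\epsilon^3)$. Consequently $\vartheta_2$ and $v_2$ are $O(\epsilon^3)$. In the same way $\dot\eta_2=0$ has a solution $\eta_2=p+O(\epsilon^3)$, and thus $u=p+O(\epsilon^3)$.

None of these choices involves $w_2$. The remaining equation $\dot x_2=0$ holds for $w_2=(p-u)/\epsilon=O(\epsilon^2)$, which lies in $[-1,1]$ for small $\epsilon$. At this equilibrium $y-\pi_1(w)=\epsilon^3\ne0$. ∎

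Thus these data satisfy all the assumptions of [1], yet no choice of gains and smooth stabilizers gives the convergence asserted in [1, Theorem 1].

## V. Conclusion

One family of nested invariant sets suffices to analyze the two-layer regulator of [1]. Under the assumptions of [1] it yields global practical regulation, and with a local gain condition it yields global asymptotic stability of the optimal steady state. The counterexample shows that exact regulation by this smooth controller does not follow from the original assumptions alone.

## VI. Appendix

### A. Proof of Lemma 1

Following [10], let

$$
S=\int_0^\infty e^{-t}\,e^{-A^\top t}C^\top Ce^{-At}\,dt.
$$

The integral converges because $A$ is nilpotent, and $S>0$ because $(A,C)$ is observable. Integrating the derivative of the integrand gives $S+A^\top S+SA=C^\top C$. With $H=S^{-1}C^\top/(2\omega_{\min})$ and $\omega\ge\omega_{\min}$,

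$$
S(A-\omega HC)+(A-\omega HC)^\top S=-S+\Big(1-\frac{\omega}{\omega_{\min}}\Big)C^\top C\le-S.
$$

Take $P=S/\lambda_{\min}(S)$. ∎

### B. Proof of Lemma 2

As in [4], put $\Delta=\operatorname{diag}(g,\dots,g^d)$ and $\hat\zeta=\Delta^{-1}\zeta$. Then

$$
\dot{\hat\zeta}=g(A-\omega HC)\hat\zeta+g^{-d}B\ell\Delta\hat\zeta+\Delta^{-1}\delta.
$$

Since $g>1$, we have $|g^{-d}\Delta|\le1$ and $|\Delta^{-1}|\le1$. By (7),

$$
\frac d{dt}\,\hat\zeta^\top P\hat\zeta\le-(g-2L|P|)\,|\hat\zeta|^2+2|P|\,|\hat\zeta|\,|\delta|.
$$

The right side is negative when $k|\hat\zeta|>|\delta|$, where $k=(g-2L|P|)/(2|P|)>0$. The norm $\|\zeta\|=k(\hat\zeta^\top P\hat\zeta/|P|)^{1/2}$ is at most $k|\hat\zeta|$, so it has the required property. ∎

### C. Proof of Lemma 3

For $t>0$, let $m(t)$ be the supremum of $|h|/r$ over $0<r\le\sqrt t$ and $(w,z)\in\Omega_r$, with $\sup\emptyset=0$. This function is finite and nondecreasing. Take a smooth $\psi\ge0$ supported in $[1,2]$ with integral one, and set

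$$
a(r)=r\Big(1+\int_1^2m(r^2+t)\,\psi(t)\,dt\Big).
$$

The integral is a smooth, nonnegative, nondecreasing function of $r^2$. Hence $a$ is a smooth, odd, increasing bijection. For $r>0$ we have $a(r)>r\,m(r^2)\ge|h|$ on $\Omega_r$. ∎
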